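# Distributed Serving with Mobile Servers in Synchronous Networks: Polylogarithmic Latency Ratio and Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In *distributed serving with mobile servers* (DSMS), the processors of a network exchange messages to arrange their requests in $k$ queues, one for each of $k$ mobile servers. We give a randomized protocol for synchronous networks with $n$ processors, edge weights at least $1$, and diameter $\Delta$. An oblivious adversary may invoke requests at arbitrary times. The expected total queuing latency and server movement are within a factor $O(\log^4(n\Delta))$ of the optimal offline latency. The expected total communication is within a factor $O(k\log^6(n\Delta))$ of the same benchmark.

If the offline solution has only $h<k$ servers, the factor $k$ drops to $k/(k-h+1)$, and the bounds acquire an additive term $k\Delta$. A constant fraction of spare servers therefore makes all three ratios polylogarithmic.

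We prove that every randomized protocol has communication ratio $\Omega(k/(k-h+1))$ against an oblivious adversary, even on synchronous complete networks with $n\ge 2k$. This determines the worst-case communication ratio up to a factor $\mathrm{polylog}(n\Delta)$ for all $h\le k$. Finally, some access to time is necessary: a clockless asynchronous protocol has latency ratio $\Omega(\Delta)$, already for two servers and three processors.

## 1 Introduction

A network of $n$ processors shares $k$ identical mobile servers. Any processor may ask for a server at any time, and at first nobody else knows that it has done so. The processors must arrange the requests in $k$ queues by telling the processor of each request which request comes next. Each server then travels along its queue.

Ghodselahi, Kuhn, and Turau [GKT19] introduced this problem under the name DSMS. They gave an $O(\log n)$-competitive protocol for the case in which all requests are invoked simultaneously. They also proved a lower bound of $\Omega(\max\{k,\log n/\log\log n\})$ against *adaptive* adversaries. This leaves open what randomization can achieve against an *oblivious* adversary when requests arrive over time. The question matters for both applications named in [GKT19].

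**Distributed $k$-server problem:** Here one pays for messages and for server movement, and movement is $D$ times as expensive per unit of distance [BR97]. With central control, randomization reduces the competitive ratio from $k$ to a polylogarithm [BBMN15, BCLLM18]. We know of no distributed protocol with a ratio below $k$.

**Distributed queuing problem:** Here one pays for the *latency* of each request, that is, the time until it has been enqueued. For one server, an $O(\log n)$-competitive protocol is known for arbitrary request times [GK17]. For several servers, a protocol must also decide how many servers to keep in each part of the network.

There are three obstacles to using the centralized randomized algorithms. They may update the entire network in response to a single request, even one at a processor that already has a server. They see all earlier requests, whereas a processor may have to decide long before news from distant processors arrives. And their benchmark serves requests in order of arrival, whereas an offline queuing solution can save a great deal by reordering concurrent requests.

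**QUOTA protocol:** Our protocol runs on an overlay tree. Each tree edge carries a *demand* for servers. A node whose children demand more than it does lowers their demands and raises its own by multiplicative steps. Fractional shares of the servers flow down the tree according to the demands and are rounded on the way. A request climbs until it reaches a subtree that has a server. Adjacent levels take turns, at a pace proportional to the length of the edges between them, so no node waits for a global computation.

### 1.1 Our Contribution

Write $\mathrm{Lat}$, $\mathrm{Mov}$, and $\mathrm{Com}$ for the total latency, server movement, and communication. For $1\le h\le k$, let $\mathrm{OPT}_h$ be the optimal offline latency with the first $h$ servers. Let $\mathrm{SEQ}_h\ge \mathrm{OPT}_h$ be the optimal offline movement when requests may not be reordered. Section 2 gives the definitions. Throughout,
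$$
g=k-h+1,\qquad L=\log_2(n\Delta),\qquad 
\beta=\begin{cases}0&\text{if }h=k,\\ k\Delta&\text{if }h<k.\end{cases}
$$

**Theorem 1.1.** *For every synchronous network with edge weights at least $1$ and all $1\le h\le k$, there is a randomized DSMS protocol such that, for every finite set of requests chosen by an oblivious adversary,*
$$
\mathbb E[\mathrm{Mov}]\le \mathbb E[\mathrm{Lat}]\le O\!\left(L^3\log\frac{2kL}{g}\right)\mathrm{OPT}_h+\beta,
$$
$$
\mathbb E[\mathrm{Com}]\le O\!\left(\frac kg\,L^5\log\frac{2kL}{g}\right)\mathrm{OPT}_h+\beta .
$$
*Each message holds a constant number of identifiers, counters, and time stamps.*

Since $k\le n$, we have $\log(2kL/g)=O(L)$. For polynomially bounded weights, the latency ratio is thus $O(\log^4 n)$ for every $k$, without extra servers and without an additive term.

**Corollary 1.2.** *In the setting of Theorem 1.1:*

1. *If $k\ge(1+\varepsilon)h$ with $0<\varepsilon\le1$, each of the three expected costs is at most $O(L^6/\varepsilon)\,\mathrm{OPT}_h+k\Delta$.*
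2. *For every $D\ge1$,*
$$\mathbb E[\mathrm{Com}+D\cdot\mathrm{Mov}]\le O\!\left(\Big(1+\frac{k}{gD}\Big)L^6\right)D\cdot\mathrm{SEQ}_h+(D+1)\beta .$$

For $h=k$ and $D\ge k$, the second part gives a $\mathrm{polylog}(n\Delta)$-competitive protocol for the synchronous distributed $k$-server problem. The factor $k/g$ in the communication cannot be removed.

**Theorem 1.3.** *Consider the synchronous complete network with unit weights and $n\ge2k$ processors. Suppose that a randomized protocol satisfies $\mathbb E[\mathrm{Com}]\le\alpha\,\mathrm{SEQ}_h+\alpha_0$ for every finite request set, where $\alpha\ge1$ and $\alpha_0$ do not depend on the requests. Then $\alpha\ge k/(48g)$. This holds even with shared randomness and messages of unlimited size.*

Hence the term $k/(gD)$ in Corollary 1.2 is necessary as well. Randomization makes the schedule polylogarithmically competitive, but the messages needed to find it remain subject to the bound $k/(k-h+1)$ known from *deterministic* paging [ST85].

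The guarantees of [GK17] and [GKT19] hold in asynchronous networks without clocks. This is no longer possible with several servers and arbitrary request times.

**Theorem 1.4.** *For every integer $\Delta\ge3$, there is a network with three processors and diameter $\Delta$ on which, for $h=k=2$, every clockless asynchronous protocol has latency ratio at least $(\Delta-1)/4$. This holds for randomized protocols against an oblivious adversary.*

We have not optimized the exponents of $L$. We do not know whether the dependence on $\Delta$ in Theorem 1.1 can be removed.

### 1.2 Further Related Work

**Distributed servers and queuing:** Bartal and Rosén [BR97] translate deterministic $k$-server algorithms into distributed ones. They obtain ratios polynomial in $k$ on lines, trees, and rings, and they also distribute the Harmonic algorithm. Our latency measure and its offline benchmark are those used for the Arrow protocol in [HKTW06, GK17], extended to $k$ queues. Sending a request up an overlay tree and then down to any available server is the routing idea of GNN [GKT19]. Joining requests that meet on the way is the idea of Combine [AGM10].

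**Centralized randomized algorithms:** Bansal et al. [BBMN15] gave the first polylogarithmic ratio on general finite metrics. Bubeck et al. [BCLLM18] obtained $O(\log^2k)$ on hierarchically well-separated trees. A recent preprint [Ope26] obtains this bound on all metrics, matching the lower bound of [BCR23]. Buchbinder et al. [BGMN19] use Bregman projections and treat $h<k$. Gupta, Kumar, and Panigrahi [GKP21] achieve $\mathrm{polylog}(n\Delta)$ with time windows, using one linear program per tree node. All these algorithms have central control.

We take four ingredients from [BCLLM18]: one variable for each pair of a subtree and a server count, an entropic potential, a potential weighted by depth, and a map that removes half a server. Our contribution is to replace their global dynamics by discrete steps that involve only a node and its incident edges. The analysis of these steps tolerates violated constraints elsewhere in the tree and an offline solution that reorders requests.

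**Rounding:** Rounding along a binary tree with fixed random thresholds is due to Chen et al. [CDKLNS17]; see also [NRSSVW25]. We need a top-down version and prove it in Appendix A.

## 2 Model, Problem Statement, and Preliminaries

### 2.1 Communication Model

The network is a connected graph $G$ with $n\ge2$ processors and edge weights at least $1$. Its shortest-path metric is $d$ and its diameter is $\Delta$. Sending a message over an edge costs the weight of the edge.

In a *synchronous* network, the delay of a message on an edge equals the weight of the edge, and the processors have a common clock. Shorter delays can be padded, so our upper bounds need only the clock and the bound on the delays.

In a *clockless asynchronous* network, the adversary chooses each delay to be positive and at most the edge weight. A processor has no access to time. It acts only at the start, when it invokes a request, and when it receives a message.

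Local computation and memory are free. The network, $h$, and the initial server positions are known in advance. As in [GK17, GKT19], setting up an overlay before the first request is not charged.

### 2.2 Distributed Serving with Mobile Servers (DSMS) Problem

A request $r=(u_r,t_r)$ is invoked by processor $u_r$ at time $t_r\ge0$. The servers start at distinct processors, and each server has a *dummy request* at its initial position at time $0$. Dummy requests count as enqueued from the start.

A protocol *enqueues* a request $r'$ by establishing a *link* $(r,r')$, which makes $r$ the predecessor of $r'$. This requires that both requests have been invoked. If $u_r\ne u_{r'}$, it also requires that a message sent by $u_{r'}$ after invoking $r'$ has reached $u_r$, possibly through relays. Links are irrevocable. Every request must be enqueued in finite time, and the links must form $k$ paths that start at the dummy requests.

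The latency of $r'$ is the time from $t_{r'}$ until it is enqueued. The three costs are:

- $\mathrm{Lat}$, the sum of the latencies of all requests;
- $\mathrm{Mov}$, the sum of $d(u_r,u_{r'})$ over all links;
- $\mathrm{Com}$, the total cost of all messages.

In a synchronous network, $\mathrm{Mov}\le\mathrm{Lat}$.

An offline protocol knows all requests, but it must still send the messages and wait for predecessors that have not yet been invoked. Following [HKTW06, GK17], we therefore define
$$
\mathrm{OPT}_h=\min\sum_{\text{links }(r,r')}\max\{d(u_r,u_{r'}),\;t_r-t_{r'}\}. \tag{1}
$$
The minimum is over all arrangements of the requests in $h$ queues that start at the first $h$ dummy requests. For simultaneous requests there is no waiting, and $\mathrm{OPT}_k$ is the benchmark of [GKT19].

Allowing only links with $t_r\le t_{r'}$ in (1) defines $\mathrm{SEQ}_h$. For distinct invocation times, this is the classical offline $h$-server cost. An *oblivious* adversary fixes the places and times of the requests independently of the protocol's random choices.

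### 2.3 Hierarchically Well-Separated Trees (HSTs)

An *HST of depth $H\ge1$* is a rooted tree whose leaves are at level $0$ and whose root is at level $H$. The edge above a node of level $i$ has length $2^i$. We write $d_T$ for the distance in an HST $T$. If the leaves of $T$ are the processors and $d_T\ge d$, we call $T$ an *overlay HST*.

**Theorem 2.1** ([FRT04]). *There is a distribution over overlay HSTs of depth at most $\log_2\Delta+O(1)$ such that $\mathbb E[d_T(u,u')]=O(\log n)\,d(u,u')$ for all processors $u,u'$.*

Each tree node is simulated by a processor in its subtree. A message over the tree edge above a level-$i$ node then travels a distance less than $4\cdot2^i$ in $G$.

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. When a node $v$ is understood, $i$ denotes its level and $c$ ranges over its children.

## 3 The Distributed QUOTA Protocol

### 3.1 Description of QUOTA

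Fix an overlay HST $T$ of depth $H$. In Sections 3–5, time is measured in *ticks* of four time units.

**Schedule and registers:** The nodes of level $i$ *act* at the ticks that are odd multiples of $2^i$. The edge above a node $v$ carries a *register* with three entries:

- counters $\ell_{v,1},\ell_{v,2},\ldots\in\{0,\ldots,M\}$, of which finitely many are nonzero;
- a fractional *share* $z_v\ge0$ of the servers;
- a set $K_v\subseteq\{1,\ldots,k\}$ of server *names*, whose size is the *count* $N_v$.

Both endpoints keep a copy of the register and report their changes to each other. The root has no counters, has share $k$, and has all $k$ names. Moving a name does not move the server, which travels only along its queue.

**Demands:** Set
$$
\eta=\frac1{5H},\qquad \gamma=\frac{g}{10kH},\qquad a=e^{-\eta}.
$$
Let $M$ be the least integer with $e^{-\eta M}\le\gamma/2$, and set
$$
\delta=e^{-\eta M},\qquad \Lambda=\eta M,\qquad m=\lceil 1/(\eta\delta)\rceil .
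$$
Then $\gamma\le\eta/2$, $\delta\le1/20$, $1\le\Lambda=O(\log(2kH/g))$, and $m=O(kH^2/g)$. For a counter value $\ell$, define
$$
y(\ell)=e^{-\eta\ell},\qquad x(\ell)=\frac{(a-y(\ell))^+}{a-\delta}.
$$
Thus $x(0)=x(1)=0$ and $x(M)=1$. One may read $x(\ell_{v,j})$ as the strength of the claim of $v$ to a $j$-th server. The *demand* of $v$ is
$$
X_v=(1+\gamma)^i\sum_{j\ge1}x(\ell_{v,j})\quad\text{if }v\text{ is not the root},\qquad X_{\rm root}=k+\tfrac12 .
$$

**Quotas and shares:** For an integer $j\ge0$ and $0\le f<1$, let $\sigma(j+f)=j+(2f-1)^+$. This map is nondecreasing and $2$-Lipschitz. It is superadditive, because $f\mapsto(2f-1)^+$ is convex on $[0,1]$ and fixes both endpoints. The *quota* of $v$ is
$$
q_v=\lfloor m\,\sigma(X_v)\rfloor/m .
$$
In particular, $q_{\rm root}=k$, and $X_v\ge1$ implies $q_v\ge1$.

A node divides its share by going through its children in a fixed order. Each child except the last receives its quota, or all that is left if this is less. The last child receives the remainder. All shares are therefore multiples of $1/m$.

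**Counts and names:** A random integer $N$ *rounds* $z$ if $N\in\{\lfloor z\rfloor,\lceil z\rceil\}$ and $\mathbb E N=z$. Each inner node draws an independent random seed once and uses it for the following map, which is constructed in Appendix A.

**Lemma 3.1.** *There is a map, determined by a random seed, that takes at most $n$ nonnegative shares $(z_c)$ and an integer $N$ and returns integers $(N_c)$ with sum $N$. If $N$ rounds $\sum_cz_c$ and is independent of the seed, then each $N_c$ rounds $z_c$. If $(\hat z_c),\hat N$ is a second such input and the pair $(N,\hat N)$ is independent of the seed, then*
$$
\sum_c\mathbb E|N_c-\hat N_c|\le\mathbb E|N-\hat N|+O(\log n)\sum_c|z_c-\hat z_c| .
$$

Given the new counts, $v$ partitions $K_v$ into sets $K_c$ of sizes $N_c$. Each child keeps as many of its previous names as possible.

**Segments:** A *segment* is a sequence of requests whose consecutive links have been decided and whose first request still needs a predecessor. It is represented by its first and last requests. A leaf *holds* the names that were in its register at its latest action, or initially before its first action. To *append* a segment to a name $\kappa$ means to place it at the end of the queue of server $\kappa$. Only the leaf that holds $\kappa$ does this.

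**Upon leaf $u$ invoking a request:** If $u$ holds a name, it immediately appends the request to that name. Otherwise, it links the request to the end of the segment waiting at $u$, or starts such a segment if there is none.

**Upon node $v$ acting:** A leaf is *alerted* if it has invoked a request since its previous action. An inner node is alerted if it has received an alert since its previous action. For a first action, both conditions refer to the start of the execution. The node performs the following steps.

> **Algorithm 1: An action of node $v$**
>
> 1. **Reset.** If $v$ is alerted and is not the root, set $\ell_{v,1}:=M$. If in addition $z_v<1$, send an alert to the parent.
> 2. **Balance** (inner nodes). While $\sum_cX_c>X_v$, perform a *balancing step*:
>    - let $S=\{(c,j):\ell_{c,j}\ge2\}$;
>    - decrease every counter in $S$ by $2$;
>    - unless $v$ is the root, increase by $1$ every counter $\ell_{v,j}<M$ with $j\le|S|$.
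> 3. **Distribute** (inner nodes). Recompute the shares, counts, and names of the children.
> 4. **Route at an inner node.** Concatenate the segments received from the children, announcing each new link directly to the processor of its predecessor. If $K_v=\emptyset$, send the resulting segment to the parent. Otherwise, label it with a name in $K_v$. Send every labeled segment, including those received from the parent, to the child that now has its name.
> 5. **Route at a leaf.** Append each labeled segment to its name. If a segment is waiting, append it to a name in $K_v$, or send it to the parent if $K_v=\emptyset$.

**Finding the end of a queue:** A *tenure* of a name $\kappa$ is a maximal time interval during which one leaf holds $\kappa$. For each of its tenures, a leaf records the last request that it appended to $\kappa$.

When a segment is appended, a find-predecessor message for its first request visits the tenures of $\kappa$ in reverse order, starting with the current one. When it finds a previously appended request, it goes directly to that request's processor and establishes the link. If it exhausts the tenures, it goes to the dummy request of $\kappa$. Lemma 3.3 explains how the message gets from one tenure to the preceding one.

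**Initialization:** Let $h_v$ be the number of the first $h$ servers that start in the subtree of $v$. Set $\ell_{v,j}=M$ for $j\le h_v$, and set all other counters to $0$. Then $\sum_cX_c\le X_v$ at every inner node. At the root this follows from
$$
(1+\gamma)^Hh\le h+g/5\le k+\tfrac12 .
$$
Compute shares, counts, and names from the root downward. If $h=k$, then $h_v\le X_v\le h_v+1/2$, so $q_v=z_v=N_v=h_v$. In this case we put each name at the initial position of its server.

### 3.2 Correctness of QUOTA

**Lemma 3.2.** *Every action sees the current contents of all incident registers and performs at most $M/2$ balancing steps. At the end of an action of an inner node $v$, we have $\sum_cq_c\le q_v$. If a level-$i$ node is alerted at tick $t$, a request was invoked in its subtree during $[t-3\cdot2^i,t]$.*

*Proof.* Actions of levels $i$ and $i+1$ are at least $2^i$ ticks apart, and a message between these levels takes less than $2^i$ ticks.

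After $\lfloor M/2\rfloor$ balancing steps, all counters of the children are at most $1$, so their demands vanish. The loop therefore ends with $\sum_cX_c\le X_v$. Both $\sigma$ and the floor function are nondecreasing and superadditive, which gives the claim about quotas.

The last claim holds at the leaves. It follows for higher levels by induction, since an action of level $i+1$ follows each action of level $i$ within $3\cdot2^i$ ticks. ∎

Let $K_v(t)$ be the set of names of $v$ at its action at tick $t$, and let $K_v(0)$ be its initial set. All nodes of a level act together. By induction from the root, the registers of each level therefore partition the names after every tick.

**Lemma 3.3.** *Suppose that each node records its past assignments of names. Then a message can travel from the leaf of a tenure to the leaf of the preceding tenure along the tree path between them, without waiting.*

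*Proof.* Let $t$ be the leaf tick preceding the start of the later tenure, or $0$ if there is none. Put $t^{(0)}=t$. Let $t^{(i+1)}$ be the last tick of level $i+1$ before $t^{(i)}$, or $0$ if there is none.

The set $K_c(t^{(i)})$ was assigned by the parent of $c$ at time $t^{(i+1)}$. Hence the level-$i$ ancestor of the earlier leaf is the unique level-$i$ node $v$ with $\kappa\in K_v(t^{(i)})$. The message carries $\kappa$ and $t$, climbs to the first node with this property, and descends along the recorded assignments. All these records already exist. ∎

**Theorem 3.4.** *In a synchronous network, QUOTA enqueues every request in finite time, and its links form $k$ paths that start at the dummy requests.*

*Proof.* The root has all names, so every climbing segment is eventually labeled. When a node sends a labeled segment to a child, the child acts before the node acts again. The child therefore still has the name. It follows that a request invoked at time $t$ is appended to exactly one name, as part of a segment, by time $t+O(2^H)$.

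Each name has one holder at a time, so the segments appended to it are linearly ordered. The find-predecessor message links each segment to the preceding one, and links the first segment to the dummy request. It visits $O(t+2^H)$ tenures and needs $O(2^H)$ ticks for each. ∎

This bound on the latency holds for all seeds. Requests whose invocation times are sufficiently far apart are therefore served one after another, as in the distributed $k$-server problem.

## 4 Analysis in a Nutshell

Fix an overlay HST $T$, the requests, and an arbitrary offline arrangement in $h$ queues. Its *tree cost* is
$$
W=\sum_{\text{offline links }(r,r')}\Big(d_T(u_r,u_{r'})+H\,(t_r-t_{r'})^+\Big).
$$

**Theorem 4.1.** *In a synchronous network, QUOTA on $T$ satisfies*
$$
\mathbb E[\mathrm{Lat}]\le O\big((H+\log n)H\Lambda\big)W+\beta,\qquad
\mathbb E[\mathrm{Com}]\le O\big((mH+\log n)H\Lambda\big)W+\beta .
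$$

Alerts, counters, demands, quotas, and shares do not depend on the seeds. We charge all costs to one quantity of this deterministic process. An *elementary change* is the effect of one reset or one balancing step on the demand of one node. The *demand variation* is
$$
\mathcal M=\sum_{\text{elementary changes}}2^i\,|X_v^{\rm new}-X_v^{\rm old}| .
$$

The main step is to show that $\mathcal M=O(H\Lambda W)$. Our potential has one part that is linear in the counters and one that is exponential in them. A balancing step changes a child's counter twice as much as the parent's, which offsets the ratio of the edge lengths. As a result, the linear part does not grow, apart from an error caused by offline reordering. The exponential part has a slightly larger weight on each higher level, and its decrease pays for the step. At the root, the linear part pays instead. Each step is accounted for separately, so the rest of the tree need not be balanced.

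Three further steps complete the proof. Shares and names change little when demands change little. A share falls short of its quota only while a recent change of demand is traveling through the tree. And a segment climbs past a node only if that node has such a shortage.

## 5 Analysis

### 5.1 Offline Solutions on HSTs

Regard each offline link $(r,r')$ with $u_r\ne u_{r'}$ as a *jump* from $u_r$ to $u_{r'}$ at time $t_{r'}$. Let $\nu_v(t)$ be $h_v$, plus the number of jumps into the subtree of $v$ up to time $t$, minus the number of jumps out of it. Then $\nu_{\rm root}=h$ and $\nu_v=\sum_c\nu_c$. Because requests can be reordered, $\nu_v$ may be negative. We compare the protocol with
$$
o_v(t)=\nu_v(t)^+ .
$$

Let $t_r^*$ be the invocation time of the offline successor of $r$, or $\infty$ if there is none. Call $r$ *forward at $t$* if $t_r\le t<t_r^*$, and *backward at $t$* if $t_r^*\le t<t_r$. Let $b_v(t)$ be the number of backward requests in the subtree of $v$. For $t\ge0$, summing $\mathbf 1[t_r\le t]-\mathbf 1[t_r^*\le t]$ over the requests of the offline queues that lie in this subtree gives
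$$
\nu_v(t)=(\text{number of forward requests in the subtree})-b_v(t). \tag{2}
$$

Consider an action of $v$ at tick $t$. Put $\rho(v,t)=\sum_co_c(t)-o_v(t)\ge0$ if $v$ is an inner node, and $\rho(v,t)=0$ if it is a leaf. The *error* of the action is
$$
\mathrm{err}(v,t)=\rho(v,t)+\mathbf 1[\,v\text{ is alerted and }o_v(t)=0\,].
$$

**Lemma 5.1.** *The sum of $2^i\,\mathrm{err}(v,t)$ over all actions is at most $12W$.*

*Proof.* Fix an action and let $J=[t-4\cdot2^i,\;t+2^i]$. Let $\chi$ be the number of jumps during $J$ whose tree path contains $v$. We show that each of the two terms of $2^i\,\mathrm{err}(v,t)$ is at most
$$
2^i\chi+\int_Jb_v(\tau)\,d\tau . \tag{3}
$$

For the first term, let $\tau\in[t,t+2^i]$. A jump changes $\sum_c\nu_c^-$ by at most $1$, and only if its path contains $v$. By (2),
$$
\rho(v,t)\le\sum_c\nu_c(t)^-\le\chi+\sum_c\nu_c(\tau)^-\le\chi+b_v(\tau).
$$
Integrating over $\tau$ gives the bound (3).

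For the second term, suppose that $v$ is alerted and $o_v(t)=0$. We may assume $\chi=0$, so that $\nu_v\le0$ throughout $J$. By Lemma 3.2, the subtree contains a request invoked at some time $t_0\in[t-3\cdot2^i,t]$. Follow its offline queue up to the first request $r$ with $t_r^*\notin J$. All requests visited, including $r$, have their times in $J$. They all lie in the subtree, because $\chi=0$.

If $t_r^*$ lies before $J$, then at each time in $[t_0-2^i,t_0)$ one of these requests is backward. If $t_r^*$ lies after $J$, then at each time in $[t_0,t_0+2^i)$ one of them is forward. In the latter case, (2) and $\nu_v\le0$ give $b_v\ge1$ on that interval. In both cases $\int_Jb_v\ge2^i$.

It remains to sum (3). Each time lies in at most three windows $J$ of a given node. The sum of $2^i$ over the nodes on the path of a jump is at most twice its length. Finally,
$$
\sum_v\int b_v=(H+1)\sum_{(r,r')}(t_r-t_{r'})^+ .
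$$
The sum of (3) over all actions is therefore at most $6W$. ∎

### 5.2 Variation of the Demands

**Lemma 5.2.** $\mathcal M=O(H\Lambda W)$.

*Proof.* Let $\lambda_i=e^{5\eta i}\in[1,e]$. Define
$$
\Phi=\sum_{v\ne\rm root}2^i\sum_{j\ge1}\varphi_{v,j},\qquad
\varphi_{v,j}=\begin{cases}\lambda_i\big(y(\ell_{v,j})-\delta\big)&\text{if }j\le o_v,\\[2pt]
\lambda_i\big(y(\ell_{v,j})-1\big)+8\eta\,\ell_{v,j}&\text{if }j>o_v.\end{cases}
$$
We call the terms $8\eta\,\ell_{v,j}$ the *linear part* of $\Phi$, and the rest the *exponential part*. Since $1-y(\ell)\le\eta\ell$, we have $0\le\varphi_{v,j}\le8\Lambda$. Initially $\Phi=0$.

A jump changes $o_v$ by at most $1$, and only if the edge above $v$ is on its path. All jumps together therefore increase $\Phi$ by at most $8\Lambda W$.

We claim that an action that contributes $\mu$ to $\mathcal M$ satisfies
$$
\Phi^{\rm new}-\Phi^{\rm old}+\frac{\eta}{5}\,\mu\le9\Lambda\,2^i\,\mathrm{err}(v,t). \tag{4}
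$$
We treat the reset and the balancing steps separately. Note that $(1+\gamma)^H/(a-\delta)\le3/2$. Changing a counter thus changes the demand by at most $3/2$ times the change in $y$.

*A reset.* Let $y$ be the old value of $y(\ell_{v,1})$. The reset contributes at most $\frac32 2^i(y-\delta)$ to $\mathcal M$. If $o_v\ge1$, the potential drops by at least $2^i(y-\delta)$, so the reset adds nothing positive to the left side of (4). If $o_v=0$, it adds at most $9\Lambda2^i$, which the second term of the error covers.

*A balancing step below the root.* Write $\rho=\rho(v,t)$ and $s=|S|$. With the counter values before the step, put
$$
Y=\sum_{(c,j)\in S}y(\ell_{c,j}),\qquad Y'=\sum_{j\le s:\ \ell_{v,j}<M}y(\ell_{v,j}).
$$
The condition $\sum_cX_c>X_v$ implies
$$
sa-Y>(1+\gamma)(sa-s\delta-Y').
$$
Since $(1+\gamma)\delta\le\gamma a$, we obtain
$$
Y\le(1+\gamma)Y'\le e^{\eta}Y'. \tag{5}
$$

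Using (5), $e^{2\eta}-1\le2\eta e^{2\eta}$, and $1-e^{-\eta}\ge\eta e^{-\eta}$, the exponential part changes by
$$
\begin{aligned}
2^{i-1}\lambda_{i-1}(e^{2\eta}-1)Y-2^i\lambda_i(1-e^{-\eta})Y'
&\le2^i\lambda_{i-1}\,\eta\,(e^{3\eta}-e^{4\eta})\,Y'\\
&\le-2^i\eta^2Y'.
\end{aligned}
$$

At least $(s-o_v-\rho)^+$ pairs $(c,j)\in S$ have $j>o_c$, and each lowers the linear part by $8\eta2^i$. At most $(s-o_v)^+$ of the increased counters of $v$ have $j>o_v$, and each raises it by the same amount. The linear part therefore grows by at most $8\eta2^i\rho$.

The step contributes at most $\frac32 2^i\eta(e^{2\eta}Y+Y')\le5\cdot2^i\eta Y'$ to $\mathcal M$. In total, it adds at most $8\eta2^i\rho$ to the left side of (4).

*A balancing step at the root.* Define $\rho$, $s$, and $Y$ as above, and let $\xi=\sum_{(c,j)\in S}x(\ell_{c,j})$. The loop condition gives
$$
s\ge\xi>(k+\tfrac12)(1-\gamma H)\ge k+\tfrac12-\tfrac{3}{20}g\ge h+\tfrac g3 .
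$$
For $\ell\ge1$ we have $y(\ell)=a(1-x(\ell))+\delta x(\ell)\le1-x(\ell)+\delta$. Together with $\delta h\le g/20$, this yields
$$
Y\le s-\xi+\delta s\le(1+\delta)(s-h)+\delta h\le2(s-h).
$$
The exponential part grows by at most $e\,2^H\eta Y$. The linear part changes by at most $-8\eta2^H(s-h-\rho)$. Hence $\Phi$ changes by at most $-2^H\eta Y+8\eta2^H\rho$. The step contributes at most $5\cdot2^H\eta Y$ to $\mathcal M$. So it too adds at most $8\eta2^H\rho$ to the left side of (4).

An action has at most $M/2$ balancing steps, and $\eta M=\Lambda$. This proves (4). Summing over time, and using $\Phi\ge0$ and Lemma 5.1, we get $\eta\mathcal M/5\le8\Lambda W+108\Lambda W$. ∎

### 5.3 Shares, Names, and Shortages

For $2\le\ell\le M$ we have $x(\ell)-x(\ell-1)\ge\eta\delta$. In an elementary change, all affected counters move in the same direction. Therefore
$$
\text{every nonzero elementary change has size at least }1/m. \tag{6}
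$$
An elementary change of size $\epsilon>0$ thus changes the quota by at most $2\epsilon+1/m\le3\epsilon$. If $Q_i$ denotes the total variation of the quotas of level $i$ over the execution, then
$$
\sum_i2^iQ_i\le3\mathcal M. \tag{7}
$$

Let $Z_i$ be the total variation of the shares of level $i$. Let $I_i$ be the number of insertions of names into registers of level $i$, and put $\mathcal A=\sum_i2^iI_i$.

**Lemma 5.3.** $\sum_i2^iZ_i\le12\mathcal M$ *and* $\mathbb E\mathcal A=O(\log n)\,\mathcal M$.

*Proof.* We use the following fact three times. If $A_H=0$, $B_i\ge0$, and $A_i\le A_{i+1}+B_i$ for all $i<H$, then $\sum_i2^iA_i\le2\sum_i2^iB_i$.

Consider the rule that divides $z_v$. Raising $z_v$ by $\epsilon$ lowers no share of a child and raises their sum by $\epsilon$. Raising one quota $q_c$ by $\epsilon$ raises $z_c$ by at most $\epsilon$, raises no other share, and preserves the sum. Comparing consecutive actions of each node therefore gives $Z_i\le Z_{i+1}+2Q_i$. The first claim follows from (7).

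By induction from the root, $N_v$ always rounds $z_v$ and depends only on the seeds of proper ancestors of $v$. Let $C_i$ be the expected total variation of the counts of level $i$. Lemma 3.1, applied to consecutive actions, gives $C_i\le C_{i+1}+O(\log n)Z_i$.

A name that $v$ inserts into a child's register is either new to $K_v$ or was released by a child whose count decreased. Hence $\mathbb EI_i\le\mathbb EI_{i+1}+C_i$, and the second claim follows. ∎

Let $\mathcal S$ be the sum of $2^i(1-z_v)^+$ over all actions at which the acting node $v$ is alerted.

**Lemma 5.4.** $\mathcal S\le6H\mathcal M$.

*Proof.* Let $e_i(t)$ be the sum of $(q_v-z_v)^+$ over the nodes of level $i$ at the end of tick $t$. Let $E_i=2^i\sum_te_i(t)$, where $t$ ranges over the ticks at which level $i$ acts. An alerted node ends its action with $q_v\ge1$. Hence $\mathcal S\le\sum_iE_i$. Moreover, $E_H=0$, and the initialization gives $e_i(0)=0$ for all $i$.

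After an inner node $v$ has acted, the division rule and Lemma 3.2 give
$$
\sum_c(q_c-z_c)^+=\Big(\sum_cq_c-z_v\Big)^+\le(q_v-z_v)^+ .
$$
Consider a tick $t$ of level $i<H$. Let $t'$ be the preceding tick of level $i+1$, or $0$ if there is none. The shares of level $i$ do not change during $(t',t]$. Therefore
$$
e_i(t)\le e_{i+1}(t')+\big(\text{variation of the level-}i\text{ quotas during }(t',t]\big).
$$
Each $t'$ occurs for at most two ticks $t$, and each time lies in at most two of the intervals $(t',t]$. Thus $E_i\le E_{i+1}+2\cdot2^iQ_i$. By (7), $E_i\le6\mathcal M$ for every $i<H$. ∎

### 5.4 Total Cost of QUOTA: An Upper Bound

Let $\mathcal U$ be the sum of $2^i$ over all actions at which a node of level $i$ sends a segment to its parent.

**Lemma 5.5.** $\mathbb E\,\mathcal U\le\mathcal S$.

*Proof.* A leaf with a waiting segment is alerted. A node sends a segment upward only if $N_v=0$, which implies $z_v<1$. If that node is alerted, it therefore alerts its parent as well. By induction, only alerted nodes send segments upward. An action sends at most one segment upward, and $\Pr[N_v=0]=(1-z_v)^+$. Since alerts and shares do not depend on the seeds, the claim follows. ∎

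**Lemma 5.6.** *The total latency is at most $O(\mathcal U+\mathcal A)+\beta$. The same bound holds for the cost of all messages that carry segments, search for predecessors, or announce links.*

*Proof.* A request that is linked to a segment waiting at its own leaf costs nothing. Every other request is the first request of a segment, until that segment is placed behind another one or is appended to a name. We account for this period and for the two parts of a subsequent search.

*Before the search.* Suppose that the request reaches level $i\ge1$, and no higher level, as the first request of its segment. Waiting, climbing, and then either descending or announcing the link take time and distance $O(2^i)$. Charge this to the segment's hop from level $i-1$ to level $i$. Each hop is charged at most once.

If the segment never leaves its leaf, it is either appended immediately or waits at most two ticks for a name to arrive. Charge the wait to the insertion of that name.

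*Retracing tenures.* The boundary between two consecutive tenures of a name is crossed only by the search for the first segment appended to that name after the boundary. By Lemma 3.3, crossing it costs $O(\sum_i2^i)$, where the sum is over the levels at which the two leaves have different ancestors.

The times $t^{(i)}$ in the proof of Lemma 3.3 are nondecreasing in $t$. Each change of the holder's level-$i$ ancestor therefore corresponds to a separate insertion at level $i$. The total is $O(\mathcal A)$.

*The last hop.* The search goes from the leaf at which the preceding segment was appended to the last request of that segment. If that segment never left its leaf, this is free. If it was labeled at level $i$, both processors lie in the subtree of the labeling node, and we charge the cost $O(2^i)$ to an upward hop that brought the segment there. Each appended segment is charged at most once. The last hops to dummy requests cost at most $\beta$ in total. ∎

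**Proof of Theorem 4.1.** Lemmas 5.3–5.6 give
$$
\mathbb E[\mathrm{Lat}]\le O(H+\log n)\,\mathcal M+\beta,
$$
and the same bound for the messages covered by Lemma 5.6. Four kinds of messages remain.

- *Counters.* A balancing step sends one instruction to each child with a counter in $S$, and sends the number $|S|$ to the parent. There is at least one such child, and its demand changes. A reset is reported only if it changes the counter, and then it changes the demand. By (6), these messages cost $O(m\mathcal M)$.
- *Shares.* Each reported change has size at least $1/m$. By Lemma 5.3, these messages cost $O(m\mathcal M)$.
- *Alerts.* An alert is sent only if $1-z_v\ge1/m$. Alerts therefore cost $O(m\mathcal S)=O(mH\mathcal M)$.
- *Names.* Each insertion or deletion takes one message, and each level has as many deletions as insertions. These messages cost $O(\mathcal A)$.

Hence $\mathbb E[\mathrm{Com}]\le O(mH+\log n)\,\mathcal M+\beta$. Lemma 5.2 completes the proof. ∎

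### 5.5 DSMS Problem on General Networks

**Proof of Theorem 1.1.** Draw $T$ as in Theorem 2.1 and run QUOTA on it. Fix an offline arrangement that attains (1). It does not depend on $T$, because the adversary is oblivious. Since $H=O(L)$, its tree cost satisfies $\mathbb EW=O(L)\,\mathrm{OPT}_h$. Now apply Theorem 4.1 with $\Lambda=O(\log(2kL/g))$ and $m=O(kL^2/g)$. The claim about message contents follows from the encodings in Sections 3 and 5.4. ∎

**Proof of Corollary 1.2.** If $k\ge(1+\varepsilon)h$, then $k/g\le(1+\varepsilon)/\varepsilon$, which gives the first part. For the second part, add the communication bound to $D$ times the movement bound, and use $\mathrm{OPT}_h\le\mathrm{SEQ}_h$. ∎

## 6 Lower Bounds

Call a moment *settled* if every request invoked so far has been enqueued. A *tail* is a request without a successor. At a settled moment there are exactly $k$ tails.

### 6.1 Communication

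In a synchronous network, a processor can notice that it has been idle and offer its server without being asked. The proof first drives the protocol into a state in which it has stopped making such offers. It then forces the protocol to search for idle servers.

**Lemma 6.1.** *Let $\tau<\tau'$ be settled moments.*

1. *If processor $u$ receives no message during $(\tau,\tau']$, it has at least as many tails at $\tau'$ as at $\tau$.*
2. *If no message is delivered during $(\tau,\tau']$ and $u$ invokes a request in this interval, then $u$ has a tail at $\tau$.*

*Proof.* The successor in every new link is a new request. In the first case, a new link whose predecessor is at $u$ must have its successor at $u$. There are thus at most as many such links as new requests at $u$.

In the second case, every new link joins two requests of the same processor. Following predecessors from the new request leads to an old request at $u$, and this request was a tail at $\tau$. ∎

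**Proof of Theorem 1.3.** If $2g>h$, then $k<3g$ and there is nothing to prove. Assume $2g\le h$, so that $k\le3h/2$.

We build the input in phases. Before a phase, we have a request set $R$ that ends by a time $\tau$, a set $A$ of $h$ processors, and a number $C$. The invariant is that $h$ servers can serve $R$ in order and finish on $A$ at cost at most $C$. Initially $R$ is empty, $\tau=C=0$, and $A$ consists of the positions of the first $h$ servers. An *$A$-extension* adds finitely many requests at processors of $A$ after time $\tau$.

*Silencing the protocol.* Every $A$-extension has $\mathrm{SEQ}_h\le C$. Hence the supremum $\mu$ of the expected number of messages over all $A$-extensions is finite. For a small $\epsilon>0$, choose an $A$-extension $R_0$ and a time $\tau_0>\tau$ after all its requests such that:

- the expected number of messages delivered by time $\tau_0$ exceeds $\mu-\epsilon$;
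- $\tau_0$ is settled with probability at least $1-\epsilon$.

Add to $R_0$ any fixed finite set of requests at $A$ after $\tau_0$. The result is again an $A$-extension, and the execution up to $\tau_0$ is unchanged. So the probability that any message is delivered after $\tau_0$ is less than $\epsilon$.

*Changing the requested processors.* Fix a set $B$ of $2g$ processors outside $A$. For each $U\subseteq A$ of size $2g$, let $A_U=(A\setminus U)\cup B$. The input $R_U$ consists of $R_0$ and $h$ rounds. In round $j$, each processor of $A_U$ invokes one request at time $\tau_{j-1}+1$. We choose $\tau_j>\tau_{j-1}+1$ so large that, for every $U$, it is settled with probability at least $1-\epsilon$.

Let $R_U^-$ be $R_U$ without the new requests at $B$. Let $R^*$ be $R_0$ together with one request at each processor of $A$ at time $\tau_0+1$. Call an outcome of the protocol's coins *good* if:

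- all of $\tau_0,\ldots,\tau_h$ are settled on every $R_U$;
- no message is delivered after $\tau_0$ on $R^*$ or on any $R_U^-$.

The number of these conditions depends only on $h$ and $g$. For small enough $\epsilon$, the coins are therefore good with probability at least $1/2$. Fix good coins. Lemma 6.1, applied to $R^*$, shows that every processor of $A$ has a tail at $\tau_0$.

Consider the execution on $R_U$. If each interval $(\tau_{j-1},\tau_j]$ contains a delivery, the phase has at least $h$ messages. Otherwise, by Lemma 6.1, all $h$ processors of $A_U$ have a tail at some $\tau_{j-1}$. At that moment at most $k-h=g-1$ processors of $U$ have a tail. By the first part of the lemma, at least $g+1$ processors of $U$ have then received a message since $\tau_0$.

*The search.* List the processors of $A$ as $u_1,u_2,\ldots$ in the order in which they first receive a message after $\tau_0$. Break ties by identifier, and put processors that receive nothing last. Until a processor of $A$ receives such a message, its view is the same as on $R_U^-$, so it sends nothing. The requests outside $A$ do not depend on $U$. Consequently, $u_{j+1}$ is determined by which of $u_1,\ldots,u_j$ belong to $U$.

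For uniformly random $U$, each $u_j$ thus belongs to $U$ with probability $2g/h$. The first $\lfloor h/4\rfloor$ processors of the list contain at most $g/2$ members of $U$ in expectation. By Markov's inequality, they contain at most $g$ members with probability at least $1/2$. In that event, both cases above require at least $h/4$ deliveries during $(\tau_0,\tau_h]$.

Averaging over the coins, some fixed $U$ causes at least $h/16$ expected deliveries in this interval. Continue with $R_U$, $\tau_h$, $A_U$, and $C+2g$. After $P$ phases,
$$
Ph/16\le2gP\alpha+\alpha_0 .
$$
Letting $P\to\infty$ gives $\alpha\ge h/(32g)\ge k/(48g)$. ∎

### 6.2 Protocols Without Clocks

**Proof of Theorem 1.4.** Let $\Gamma=\Delta-1$. The network is a path $u,u',w$ with edge weights $1$ and $\Gamma$. The servers start at $u$ and $w$.

The input $R$ has $P$ rounds. Each round consists of $\Gamma^2+1$ requests that alternate between $u$ and $u'$, followed by one request at $w$. The requests are invoked at times $\Gamma^2,2\Gamma^2,\ldots$, and delays equal edge weights. Moving the second server to $u'$ and back in each round shows that $\mathrm{OPT}_2(R)\le2\Gamma P$.

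We obtain $R'$, with its delays, by a piecewise linear change of time. Keep the $\Gamma$ time units after each request at $w$ unchanged. Compress all other time so much that the alternating requests of a round span at most one time unit. Delays only shrink, and they do not depend on the coins. A clockless protocol cannot detect the change, so for the same coins it establishes the same links on both inputs. On $R'$, the first server can take the requests of each round at $u$ and then those at $u'$, while the second stays at $w$. Thus $\mathrm{OPT}_2(R')\le2P$.

Fix the coins and a round. Consider the moments just before the requests of this round on $R$. There are three cases.

1. One of these moments is not settled. Then some request accumulates latency $\Gamma^2$ during the preceding gap between requests.
2. All are settled, and $w$ has a tail just before its request. This tail was at $w$ throughout the round, so the alternating requests all joined the other queue, in order. Their total latency is at least $\Gamma^2$.
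3. All are settled, and $w$ has no tail just before its request. The predecessor of this request is then at another processor or is a later request at $w$. Its latency is at least $\Gamma$ on $R$, and hence also on $R'$.

No latency is counted for two rounds. Therefore
$$
\mathrm{Lat}(R)/\Gamma^2+\mathrm{Lat}(R')/\Gamma\ge P .
$$
If $\mathbb E[\mathrm{Lat}]\le\alpha\,\mathrm{OPT}_2+\alpha_0$ on all inputs, taking expectations and letting $P\to\infty$ gives $4\alpha/\Gamma\ge1$. ∎

## A Top-Down Rounding

**Proof of Lemma 3.1.** We first split an integer $N$ that rounds $z=z_1+z_2$ into two parts. Let $\omega$ be an auxiliary uniform variable on $[0,1)$, and define
$$
\mu(j)=\mathbb E\big[\lfloor z_1+\omega\rfloor\ \big|\ \lfloor z+\omega\rfloor=j\big].
$$
The seed is an independent uniform variable $\theta\in[0,1)$. Output
$$
N_1=\lfloor\mu(N)+\theta\rfloor,\qquad N_2=N-N_1 .
$$
A distribution on two consecutive integers is determined by its mean. Hence $(N_1,N)$ has the same law as $(\lfloor z_1+\omega\rfloor,\lfloor z+\omega\rfloor)$. It follows that $N_1$ rounds $z_1$ and $N_2$ rounds $z_2$.

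Now take a second input with the same seed. Put $\epsilon=|z_1-\hat z_1|+|z_2-\hat z_2|$ and $d_p=N_p-\hat N_p$ for $p=1,2$. We claim that
$$
\mathbb E\big[\,|d_1|+|d_2|-|d_1+d_2|\,\big]=O(\epsilon). \tag{8}
$$
The expression in brackets is at most $\epsilon+4$, so we may assume $\epsilon<1$. It vanishes unless $d_1$ and $d_2$ have opposite signs. It therefore suffices to show that this happens with probability $O(\epsilon)$.

Suppose that $|d_1|\ge2$, and assume $z_1\le\hat z_1$ by symmetry. Then $N_1=\lfloor z_1\rfloor$ and $\lfloor z_1\rfloor+1<\hat z_1$. This event has probability at most $\hat z_1-z_1$. The same argument applies to $d_2$.

If $|d_1|,|d_2|\le1$, opposite signs imply $N=\hat N$ and $N_1\ne\hat N_1$. Put $P_j=\Pr[N=j]$ and $\hat P_j=\Pr[\hat N=j]$. Since $\theta$ is independent of $(N,\hat N)$, this event has probability at most
$$
\sum_{j:\ P_j,\hat P_j>0}P_j\,|\mu(j)-\hat\mu(j)| . \tag{9}
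$$
Define
$$
F_j=\mathbb E\big[(\lfloor z_1+\omega\rfloor-z_1)\,\mathbf 1[\lfloor z+\omega\rfloor=j]\big],\qquad
\hat F_j=\mathbb E\big[(\lfloor\hat z_1+\omega\rfloor-z_1)\,\mathbf 1[\lfloor\hat z+\omega\rfloor=j]\big].
$$
For the indices in (9), we have $F_j=P_j(\mu(j)-z_1)$, $\hat F_j=\hat P_j(\hat\mu(j)-z_1)$, and $|\hat\mu(j)-z_1|\le2$. The $j$-th term of (9) is thus at most $|F_j-\hat F_j|+2|P_j-\hat P_j|$.

For a common $\omega$, the pairs $(\lfloor z_1+\omega\rfloor,\lfloor z+\omega\rfloor)$ and $(\lfloor\hat z_1+\omega\rfloor,\lfloor\hat z+\omega\rfloor)$ differ with probability at most $2\epsilon$. Hence $\sum_j|F_j-\hat F_j|\le6\epsilon$ and $\sum_j|P_j-\hat P_j|\le4\epsilon$. So (9) is at most $14\epsilon$, which proves (8).

For the general case, place the shares at the leaves of a fixed binary tree of depth at most $\lceil\log_2n\rceil$. Give each inner vertex the sum of the shares below it and an independent seed, and split $N$ from the top down. The two integers that reach a vertex under the two inputs are independent of its seed, so (8) applies at every inner vertex.

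Summing (8) over these vertices, the left sides telescope to $\sum_c\mathbb E|N_c-\hat N_c|-\mathbb E|N-\hat N|$. Each difference $|z_c-\hat z_c|$ contributes to at most $\lceil\log_2n\rceil$ of the right sides. ∎

| Notation | Meaning | Section |
|---|---|---|
| $g,\ L,\ \beta$ | $k-h+1$, $\log_2(n\Delta)$, additive term | 1.1 |
| $\mathrm{OPT}_h,\ \mathrm{SEQ}_h$ | offline optimum with and without reordering | 2.2 |
| $T,\ H$ | overlay HST and its depth | 2.3 |
| $\ell_{v,j},\ X_v,\ q_v$ | counter, demand, quota | 3.1 |
| $z_v,\ N_v,\ K_v$ | share, count, set of names | 3.1 |
| $W,\ \mathcal M$ | offline tree cost, demand variation | 4 |
| $o_v,\ b_v$ | offline server count, number of backward requests | 5.1 |
| $\mathcal A,\ \mathcal S,\ \mathcal U$ | weighted name insertions, shortages, upward hops | 5.3, 5.4 |

*Table 1: Main notation.*
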